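# Lower Bounds for Transaction-Wise Reductions of Frequent Hypergraph Mining to Graph Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent subhypergraphs can be mined by translating each transaction into a graph and calling a graph miner with the same threshold. We prove, without complexity assumptions, that no polynomial-size translation makes this method output-polynomial for edge injective hypergraphs of unbounded rank, a class that can be mined directly in incremental polynomial time. If patterns are decoded without access to the database, then for every $\varepsilon>0$ there is a $\delta>0$ such that, on some input with fewer than $N$ frequent patterns and at most $N^\varepsilon$ incidences, the translation has more than $N^{1-\varepsilon}$ edges or at least $2^{N^\delta}$ frequent patterns. Regardless of decoding, every polynomial-size translation distorts the number of frequent patterns more than quasi-polynomially. In contrast, a randomized polynomial-time reduction that sees the whole database increases this number only by a polynomial factor.

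## 1 Introduction

When pattern mining moves on to a richer representation, one can either design a new algorithm or translate the data into a language for which good miners exist. The second approach has a long history. Mannila and Toivonen [14] considered pattern languages that can be represented as sets. Kimelfeld and Kolaitis [12] and Neumann and Miettinen [15] used translations to compare the complexity of maximal pattern mining problems.

Horváth, Bringmann, and De Raedt [10], who introduced frequent hypergraph mining, based their practical methods on such translations. For *node injective* hypergraphs they turn each hyperedge into an item, which preserves the number of frequent patterns. For arbitrary hypergraphs they mine the bipartite incidence graphs and discard the subgraphs that represent no hypergraph. They attribute the slowness of this second method to the discarded patterns. Between the two cases lie the *edge injective* hypergraphs. Their itemset reduction does not apply to this class, and they give a separate incremental polynomial time algorithm for it.

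In this paper we ask whether a better translation could remove the spurious patterns, at least for edge injective hypergraphs. Exponential blow-up has been observed for particular translations, for instance for a degree reduction in [15]. We know of no earlier lower bound that holds for all translations into graphs. Later hypergraph miners such as [1] use a different generalization relation and do not address the question.

Our main result is a negative answer for every translation that treats the transactions one at a time and keeps the threshold. It is unconditional, and the translation may use arbitrary labels and unlimited computation. We construct edge injective hypergraphs of unbounded rank with $N-1$ subhypergraphs and at most $N^\varepsilon$ incidences. If patterns are decoded without access to the database, as in [10], one of them must be mapped to a graph with more than $N^{1-\varepsilon}$ edges or at least $2^{N^\delta}$ connected subgraphs (Theorem 5). With $N$ edges the translation can simply list all patterns. Thus it either writes down nearly as much as the answer itself, or it makes the miner's output exponentially larger than the answer. The same holds for translations into itemsets and into hypergraphs of rank up to $N^\delta$.

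Two further results examine the hypotheses. If the post-processing may consult the database, polynomial-size translations into graphs still fail: none preserves even the *number* of frequent patterns up to a quasi-polynomial (Theorem 7). On the other hand, the separate treatment of transactions is essential. A whole database can be compiled into two graphs at the cost of a polynomial factor in the number of patterns. This reduction is deterministic for edge injective hypergraphs and randomized in general (Theorem 9).

Section 2 fixes the terminology. Section 3 defines the translations and the hard instances. Section 4 describes the structure of hypergraphs with few patterns. Section 5 contains the three theorems, and Section 6 some open problems.

## 2 Notions and Notations

We follow [10] where possible. The family of $d$-subsets of a set $S$ is written $[S]^d$, and logarithms are binary.

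**Hypergraphs.** All hypergraphs are finite, have at least one hyperedge and no isolated vertices, and carry vertex labels from a countable set. Isomorphisms preserve labels. We write $\mathrm{size}(H)$ for the number of hyperedges of $H$, $r(H)$ for its *rank* (the largest cardinality of a hyperedge), and $\|H\|$ for its number of *incidences* (the sum of these cardinalities). Graphs are 2-uniform hypergraphs. A hypergraph is *edge injective* if distinct hyperedges have distinct multisets of labels. The *line graph* of $H$ has the hyperedges as nodes, two being adjacent if they intersect. $H$ is *connected* if its line graph is.

**Patterns.** A *subhypergraph* is a nonempty set of hyperedges together with the vertices they cover. We write $P\preccurlyeq H$, and say that $P$ *embeds* into $H$, if $P$ is isomorphic to a subhypergraph of $H$. Given a finite multiset $\mathcal D$ of hypergraphs and a threshold $t>0$, *frequent subhypergraph mining* asks for all connected $P$, up to isomorphism, that embed into at least $t$ members of $\mathcal D$.

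Let $\mathcal C(H,H')$ be the set of isomorphism classes of connected hypergraphs that embed into both $H$ and $H'$. Put
$$c(H,H')=|\mathcal C(H,H')|,\qquad c(H)=c(H,H).$$
These are the numbers of frequent patterns of the instances $(\{H,H'\},2)$ and $(\{H\},1)$. A connected $H$ has connected subhypergraphs of all sizes up to its own, so $\mathrm{size}(H)\le c(H)$.

**Chains.** A *chain* is a hypergraph whose line graph is a path. To *cut* a chain is to partition it into subchains of consecutive hyperedges. A hyperedge is *thin* in $G$ if it meets at most two other hyperedges of $G$, and *thick* otherwise. A chain contained in $G$ is *bare* if it is a single hyperedge or all its hyperedges are thin in $G$.

The *dictionary* $\Lambda(G)$ is the set of isomorphism classes of bare chains of $G$ whose size is a power of two. The thin hyperedges induce disjoint paths and cycles in the line graph. Hence, if $\mathrm{size}(G)\le s$, there are at most $s$ bare chains of each size, and
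$$|\Lambda(G)|\le s(1+\log s).\tag{1}$$

## 3 Encodings of Hypergraphs

We first make the notion of a translation precise.

**Encodings:** An *encoding* of a class $\mathcal K$ of hypergraphs is a pair $(b,f)$. The *translation* $b$ maps the members of $\mathcal K$ to hypergraphs. The *decoder* $f$ is a partial map on isomorphism classes of hypergraphs. We require
$$\mathcal C(H,H')\subseteq f\big(\mathcal C(b(H),b(H'))\big)\qquad\text{for all }H,H'\in\mathcal K .$$

Thus we only demand that no frequent pattern be lost on databases with one or two transactions. Spurious patterns, duplicates and wrong answers are allowed, and neither map has to be computable. Three examples will be useful.

(i) Let $b(H)$ consist of disjoint graph edges, one for each connected pattern of $H$, labeled with a code of that pattern. There are no spurious patterns, but $\mathrm{size}(b(H))=c(H)$.

(ii) The identity has no spurious patterns either, but does not lower the rank.

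(iii) Algorithm 1 of [10] takes the labeled incidence graph as $b(H)$. It has size $\|H\|$ and rank 2, and $c(b(H))<2^{\|H\|}$.

Miners of possibly disconnected patterns are covered too. As noted in [10], adding one vertex with a fresh label to all hyperedges makes every pattern connected. This raises the rank by one and preserves the numbers of common patterns. In particular, itemsets become stars, so translations into itemsets are special cases of translations into graphs.

Our hard instances hide a large amount of information in the intersections of few hyperedges. They use the even/odd gadget familiar from [5].

**The Class $\mathcal K_{k,d}$:** Let $2\le d<k$ and $I=\{1,\dots,k\}$, and let $X$ be the set of 0/1 vectors indexed by $[I]^d$. For $x\in X$, the hypergraph $H_x$ has a vertex $o$ with a label of its own, and a vertex $(T,A)$ with label $T$ for all
$$T\in[I]^d,\qquad \emptyset\ne A\subseteq T,\qquad |A|\equiv x_T\pmod 2 .$$
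Its hyperedges are $E_i=\{o\}\cup\{(T,A): i\in A\}$ for $i\in I$. We put $\mathcal K_{k,d}=\{H_x:x\in X\}$. For nonempty $S\subseteq I$, we write $H_x[S]$ for the subhypergraph formed by the $E_i$ with $i\in S$.

**Proposition 1.** *Every $H_x$ is edge injective, all its subhypergraphs are connected, $c(H_x)=2^k-1$, and $\|H_x\|\le k2^d\binom kd$. Moreover, $H_x[S]$ and $H_y[S']$ are isomorphic if and only if $S=S'$ and $x,y$ agree on $[S]^d$.*

*Proof.* Besides $o$, the hyperedge $E_i$ has exactly $2^{d-2}$ vertices with label $T$ for each $T\ni i$, and no others. Its labels therefore determine $i$ and do not depend on $x$. All hyperedges contain $o$. This gives the first four claims. It also shows that an isomorphism from $H_x[S]$ to $H_y[S']$ forces $S=S'$ and maps each $E_i$ to $E_i$.

Such an isomorphism exists if and only if, for every $T$ and every nonempty $B\subseteq T\cap S$, the two hypergraphs have equally many vertices $(T,A)$ with $A\cap S=B$. If $T\not\subseteq S$, this number is $2^{|T\setminus S|-1}$ in both. If $T\subseteq S$, it is 1 in $H_x$ when $|B|\equiv x_T \pmod 2$, and 0 otherwise. So in this case the numbers agree exactly when $x_T=y_T$. □

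By Theorem 6 of [10], databases over these classes can be mined in incremental polynomial time.

## 4 Hypergraphs with Few Patterns

A successful translation must produce hypergraphs with few patterns. In this section we show that what two such hypergraphs have in common has a short description in terms of the entries shared by their dictionaries. Graphs with few non-isomorphic *induced* subgraphs were studied in [2,6]. We need a statement about connected subhypergraphs, with bounds polynomial in the rank and in the logarithm of the number of patterns.

For an integer $p\ge2$, call $G$ *$p$-lean* if it is connected, $r(G)\le p$, and $c(G)<2^p$. Then $\mathrm{size}(G)<2^p$ and $\|G\|<2^{2p}$.

Let $Z$ be the set of vertices of $G$ that lie in at least $D=16p^2$ hyperedges. Let $\Gamma$ be the graph on the hyperedges of $G$ in which two are adjacent if they share a vertex outside $Z$. The subhypergraphs formed by the components of $\Gamma$ are the *bridges* of $G$. Two subhypergraphs are *equivalent* if they contain the same vertices of $Z$ and some isomorphism between them fixes these vertices.

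All constants hidden in this section are absolute. The idea behind part (b) below, that many inequivalent components yield many patterns, also appears in Horváth and Ramon [11].

**Lemma 2.** *Let $G$ be $p$-lean. Then*

(a) *$|Z|=O(p^4)$;*

(b) *the bridges fall into $O(p^5)$ equivalence classes;*

(c) *every bridge contains $O(p^{32})$ hyperedges that are thick in $G$;*

(d) *every chain in $G$ contains $O(p^{36})$ hyperedges that are thick in $G$.*

*Proof.* (a) For each $z\in Z$, fix a set $\mathcal E_z$ of $D$ hyperedges containing $z$. Draw an arc from $z$ to every other vertex of $Z$ covered by $\mathcal E_z$. Out-degrees are at most $pD$, so the underlying graph is $(2pD+1)$-colorable. Suppose $|Z|\ge p(2pD+1)$. Then there are $z_1,\dots,z_p\in Z$ with no arcs among them.

Fix a hyperedge. For each $i$, take a shortest path in the line graph from it to a hyperedge containing $z_i$, and let $K$ be the union of these paths. A vertex lies in at most two hyperedges of a shortest path, so all degrees in $K$ are at most $2p$.

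Let $(d_1,\dots,d_p)$ be one of the $(8p^2)^p$ integer vectors with $D/2<d_i\le D$. For each $i$, add hyperedges of $\mathcal E_{z_i}$ to $K$ until $z_i$ has degree $d_i$. This does not affect the other $z_j$. The result is connected, and at most $pD$ hyperedges were added. A vertex of degree above $D/2$ lies in more than $D/4$ added hyperedges, so there are at most $4p^2$ such vertices. Hence one isomorphism class arises from at most $(4p^2)^p$ vectors. This gives $c(G)\ge 2^p$, a contradiction.

For the other parts we use *rooted patterns*, that is, connected subhypergraphs of $G$ with a distinguished hyperedge. An equivalence of rooted patterns must also map root to root. It then induces a root-preserving isomorphism between the corresponding induced subgraphs of $\Gamma$. An equivalence class is determined by an isomorphism class, the position of the root, and the position or absence of each $z\in Z$. So, with $q=2p(|Z|+1)+1=O(p^5)$,
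$$\text{there are at most }2^{q-1}\text{ pairwise inequivalent rooted patterns.}\tag{2}$$
Below, $J$ ranges over the subsets of $\{1,\dots,q\}$.

(b) If $Z=\emptyset$, there is one bridge. Otherwise every bridge meets $Z$, and distinct bridges meet only in $Z$. Since $G$ is connected, we can start with one bridge and repeatedly add a bridge that meets the current union and contains a new vertex of $Z$. This gives at most $|Z|$ bridges whose union $K$ is connected and contains $Z$. Fix a root in $K$.

Suppose $q$ classes are not represented in $K$. Take one bridge from each, and add an arbitrary subset of them to $K$. An equivalence maps bridges to equivalent bridges, so the $2^q$ results are inequivalent, contradicting (2). Hence there are fewer than $|Z|+q$ classes.

(c) The degrees in $\Gamma$ are at most $\Delta=pD=O(p^3)$. Let $\mathcal T$ be a breadth-first search tree of a component of $\Gamma$, with root $E_0$. Let $W$ be the set of nodes with at least $q$ descendants, counting the node itself.

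*Claim 1. If $K$ is a subtree of $\mathcal T$ containing $E_0$, then the nodes of $K$ with a $\Gamma$-neighbor outside $K$ occupy fewer than $3q$ depths.*

Otherwise choose $q$ such nodes whose depths $h_1,\dots,h_q$ differ pairwise by at least 3. Let $F_1,\dots,F_q$ be neighbors of them outside $K$. In the subgraph of $\Gamma$ induced by $K\cup\{F_i:i\in J\}$, the distance from $E_0$ to a node of $K$ is its depth, and the distance to $F_i$ lies in $[h_i-1,h_i+1]$. These intervals are disjoint. So the multiset of distances determines $J$, contradicting (2).

*Claim 2. A path of $\mathcal T$ starting at $E_0$ has at most $|Z|q^2$ nodes that meet $Z$.*

Otherwise more than $q^2$ of its nodes contain the same $z\in Z$. The path then has subpaths $P_1,\dots,P_q$, separated from each other by at least one node, such that exactly $i$ nodes of $P_i$ contain $z$. For $J\ne\emptyset$, the union of the $P_i$ with $i\in J$ is connected through $z$; root it arbitrarily. The path is induced in $\Gamma$, so these $P_i$ are the $\Gamma$-components of the union. The degrees of $z$ in the components determine $J$, contradicting (2).

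*Claim 3. $W$ has at most $q(q\Delta+1)$ nodes of any depth $h$.*

Otherwise $h\ge1$. At each of these nodes, choose a subtree with exactly $q$ nodes rooted there. The subtrees are disjoint, and each is $\Gamma$-adjacent to at most $q\Delta$ others. So $q$ of them are pairwise non-adjacent. Prune the $i$-th of these to $i$ nodes, keeping its root. Now take all nodes of depth less than $h$ together with the pruned trees for $i\in J$. In this rooted pattern, the nodes at $\Gamma$-distance at least $h$ from $E_0$ form components whose sizes are the elements of $J$. This contradicts (2).

If $W=\emptyset$, the bridge has fewer than $q$ hyperedges. Otherwise $W$ is a subtree containing $E_0$. Its leaves occupy fewer than $3q$ depths: this is trivial if $W=\{E_0\}$, and otherwise follows from Claim 1 applied to $W$ without its leaves. By Claim 3, $W$ is the union of $O(q^3\Delta)=O(p^{18})$ root-to-leaf paths $P$.

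A node of $P$ that avoids $Z$ and has no $\Gamma$-neighbor outside $P$ is thin. By Claims 1 and 2, $P$ therefore contains $O(p^{14})$ thick hyperedges. Every node outside $W$ lies in a subtree with fewer than $q$ nodes hanging from some $P$. By Claim 1, each $P$ accounts for at most $3q\cdot\Delta\cdot q=O(p^{13})$ such nodes. The total is $O(p^{32})$.

(d) A vertex lies in at most two hyperedges of a chain. Hence at most $|Z|$ consecutive pairs of the chain are non-adjacent in $\Gamma$, and the chain lies in at most $|Z|+1$ bridges. Now apply (a) and (c). □

Let $G,G'$ be hypergraphs and let $E$ be a hyperedge of $G$ that embeds into $G'$. Denote by $R(G,E,G')$ the union of all connected subhypergraphs of $G$ that contain $E$ and embed into $G'$. We call the hypergraphs $R(G,E,G')$ and $R(G',E',G)$ the *shared regions* of the pair $G,G'$. A shared region need not itself embed into both hypergraphs.

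**Lemma 3.** *There is an absolute integer constant $\kappa$ with the following property. For every $p\ge2$ and every finite set $\mathcal A$ of chains, there is a family $\mathcal R$ of at most $(|\mathcal A|+2)^{p^\kappa}$ $p$-lean hypergraphs that contains, up to isomorphism, all shared regions of all pairs $G,G'$ with*
$$r(G),r(G')\le p,\qquad c(G),c(G')<2^p,\qquad \Lambda(G)\cap\Lambda(G')\subseteq\mathcal A .$$

*Proof.* Consider such a pair. The components of $G$ and $G'$ are $p$-lean. Call a chain *common* if it embeds into both $G$ and $G'$.

Fix embeddings of a common chain into $G$ and $G'$. By Lemma 2(d), only $O(p^{36})$ of its hyperedges are thick in $G$ or in $G'$. Cut these out as single hyperedges. Cut each remaining run into at most $p$ pieces, following the binary expansion of its size. Every piece lies in both dictionaries. So every common chain can be cut into at most $L=O(p^{37})$ members of $\mathcal A$.

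Let $\mathcal R$ be the family of all $p$-lean hypergraphs in which every bare chain can be cut into at most $4L$ members of $\mathcal A$.

We first show that $R=R(G,E,G')$ belongs to $\mathcal R$; the other shared regions are symmetric. Clearly $R$ is $p$-lean, and each of its hyperedges is a common chain. Let $C=(F_1,\dots,F_l)$ be a chain of hyperedges that are thin in $R$. By the definition of $R$, each $F_i$ is joined to $E$ by a common chain inside $R$. The hyperedges $F_2,\dots,F_{l-1}$ meet no hyperedges of $R$ except their neighbors in $C$. So this common chain, followed from $F_i$, runs along $C$ until it reaches $F_1$, $F_l$, or $E$.

Thus $C$ is covered by common subchains with an end in $\{F_1,F_l,E\}$. Taking the longest one for each end and direction, we need at most four. Subchains of common chains are common, so $C$ can be cut into at most four common chains. Hence $R\in\mathcal R$.

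It remains to count $\mathcal R$. Let $R\in\mathcal R$, with its own set $Z$ and its own bridges, and let $R_0$ be the union of one bridge from each equivalence class. From such a bridge, delete the $O(p^{32})$ hyperedges that are thick in $R$. Each connected component of the remainder has a path or a cycle as its line graph, so it splits into at most two bare chains of $R$. If nothing was deleted, there is one component. Otherwise each component meets a deleted hyperedge, and a deleted hyperedge meets at most $p$ components.

So the hyperedges of $R_0$ can be partitioned into $O(p^5\cdot p^{33})$ bare chains of $R$. Cutting these gives at most $\ell=O(p^{75})$ *pieces*, each of which is a bare chain of $R$ and a member of $\mathcal A$. Only the first and last hyperedge of a piece can meet another piece. Hence $R_0$ arises from the disjoint union of the pieces, which has fewer than $2^{2p}$ vertices, by identifying at most $2p\ell$ pairs of vertices.

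Finally, $R$ is determined by $R_0$, the subset $Z$ of its vertices, and the number of bridges in each class, which is below $2^p$. Altogether,
$$|\mathcal R|\le(|\mathcal A|+1)^{\ell}\,2^{O(p^2\ell)}\le(|\mathcal A|+2)^{O(p^{77})}.$$
Since $p\ge2$, a suitable $\kappa$ absorbs the constant. □

## 5 Reductions to Frequent Graph Mining

We first treat translations of single transactions, and then reductions that see the whole database.

### 5.1 Negative Results

Let $k$ be even and $h=k/2$. A *planted pair* $(x,y)\in X\times X$ is drawn as follows. Choose $S\in[I]^h$ and $x\in X$ uniformly and independently. Put $y_T=x_T$ for $T\subseteq S$, and choose the other coordinates of $y$ uniformly and independently. Each of $x$ and $y$ is uniform on $X$.

By Proposition 1, $H_x$ and $H_y$ share the pattern $H_x[S]$, which carries $\binom hd$ random bits. However, neither hypergraph alone says anything about $S$. The next lemma exploits this: two small dictionaries prepared without knowing $S$ are unlikely to share an informative entry. Its proof adapts the hypercontractivity argument of Bogdanov and Mossel [4], for agreement on a single random string, to lists and to the planted distribution.

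**Lemma 4.** *For every $x\in X$, let $G_x$ be a hypergraph with $\mathrm{size}(G_x)\le s$, $r(G_x)\le p$, and $c(G_x)<2^p$. Let $d\le v\le h$, put*
$$w=s(1+\log s),\qquad u=\binom vd,\qquad \theta=\binom hv\Big/\binom kv,$$
*and suppose that $4w\theta\le1$. Then there is a family $\mathcal R$ of $p$-lean hypergraphs with $|\mathcal R|\le 2^{O(p^\kappa(u+\log w))}$ such that, with probability at least $1/2$ over a planted pair, all shared regions of $G_x,G_y$ belong to $\mathcal R$.*

*Proof.* For a chain $C$, let $g_C:X\to\{0,1\}$ indicate the event $C\in\Lambda(G_x)$, and let $\mu_C$ be its mean. By (1), $\sum_C\mu_C\le w$.

For $U\subseteq[I]^d$, let $\chi_U(x)=(-1)^{\sum_{T\in U}x_T}$, and write $g_C=\sum_U\hat g_C(U)\chi_U$. Given $S$, the expectation of $\chi_U(x)\chi_{U'}(y)$ is 1 if $U=U'\subseteq[S]^d$, and 0 otherwise. Therefore
$$\Pr[g_C(x)=g_C(y)=1]=\sum_U\hat g_C(U)^2\,\Pr\Big[\bigcup U\subseteq S\Big].$$
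If $|\bigcup U|>v$, the last probability is at most $\theta$, the probability that $S$ contains a fixed $v$-set. By Parseval's identity, these terms contribute at most $\theta\mu_C$. All other $U$ satisfy $|U|\le u$.

The $(4/3,2)$-hypercontractive inequality [16, Chapter 9] states that every real function $g$ on the cube satisfies
$$\sum_U3^{-|U|}\hat g(U)^2\le\big(\mathbb E|g|^{4/3}\big)^{3/2}.$$
Consequently,
$$\Pr[g_C(x)=g_C(y)=1]\le\mu_C\big(\theta+3^u\sqrt{\mu_C}\big).$$

Let $\mathcal A$ be the set of chains with $\mu_C\ge(4w3^u)^{-2}$. Then $|\mathcal A|\le16w^39^u$. Summing over $C\notin\mathcal A$ gives
$$\Pr[\Lambda(G_x)\cap\Lambda(G_y)\not\subseteq\mathcal A]\le w\Big(\theta+\frac1{4w}\Big)\le\frac12 .$$
Now apply Lemma 3 to $\mathcal A$. □

Our main theorem says that every encoding has the defect of one of the three examples in Section 3.

**Theorem 5.** *For every $0<\varepsilon<1$ there is a $\delta>0$ such that the following holds for all sufficiently large even $k$ and $N=2^k$. There is a class $\mathcal K$ of edge injective hypergraphs, each with $c(H)=N-1$ and $\|H\|\le N^\varepsilon$, such that for every encoding $(b,f)$ of $\mathcal K$ some $H\in\mathcal K$ satisfies*
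$$\mathrm{size}(b(H))>N^{1-\varepsilon}\quad\text{or}\quad r(b(H))>N^\delta\quad\text{or}\quad c(b(H))\ge2^{N^\delta}.$$

*Proof.* Let $\eta$ be the binary entropy function. Choose $0<\gamma\le1/8$ with $\eta(\gamma)+\gamma<\varepsilon$, and put
$$d=\lfloor\gamma k\rfloor,\qquad v=h-d,\qquad \gamma'=\frac\gamma2\log(1+\gamma),\qquad \delta=\frac{\gamma'}{2\kappa}.$$
Let $\mathcal K=\mathcal K_{k,d}$. Since $\binom kd\le N^{\eta(\gamma)}$, Proposition 1 gives $\|H_x\|\le N^\varepsilon$ for large $k$.

Suppose that no $G_x=b(H_x)$ satisfies any of the three inequalities. We apply Lemma 4 with $s=N^{1-\varepsilon}$ and $p=\lceil N^\delta\rceil$. We have $w\le(k+1)N^{1-\varepsilon}$ and
$$\theta=\binom{k-v}{d}\Big/\binom kh\le(k+1)N^{\eta(\gamma)-1},$$
so $4w\theta\le1$ for large $k$. Also $u\ge v\ge k/4$, so $\log w=O(u)$. We obtain a family $\mathcal R$ with $|\mathcal R|\le2^{O(p^\kappa u)}$.

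Let $\mathcal P$ be the set of values of $f$ on the connected subhypergraphs of members of $\mathcal R$. Then $|\mathcal P|\le2^p|\mathcal R|$. For a planted pair, $H_x[S]$ belongs to $\mathcal C(H_x,H_y)$, so it equals $f(Q)$ for some $Q\in\mathcal C(G_x,G_y)$. This $Q$ embeds into a shared region. Hence $H_x[S]\in\mathcal P$ with probability at least $1/2$.

By Proposition 1, $H_x[S]$ falls into any fixed isomorphism class with probability at most $2^{-\binom hd}$. It follows that
$$\binom hd\le1+\log|\mathcal P|=O(p^\kappa u)=O(N^{\gamma'/2}u).$$
On the other hand, $d\ge\gamma k/2$ for large $k$, and so
$$\binom hd\Big/u\ \ge\ (h/v)^d\ \ge\ (1+\gamma)^{\gamma k/2}=N^{\gamma'}.$$
This is a contradiction for large $k$. □

By example (i), $N^{1-\varepsilon}$ cannot be replaced by $N$. For translations of polynomial size we obtain the following.

**Corollary 6.** *Let $(b,f)$ be an encoding of the edge injective hypergraphs such that $b(H)$ has bounded rank and size polynomial in $\|H\|$. Then there is a $\delta>0$ such that, for infinitely many $H$,*
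$$c(b(H))\ge2^{(\|H\|+c(H))^\delta}.$$

*Proof.* Let $\mathrm{size}(b(H))\le\|H\|^a$ whenever $\|H\|\ge2$, where $a\ge1$. Apply Theorem 5 with $\varepsilon=1/(a+1)$. For large $k$ the first two alternatives are impossible. Since $\|H\|+c(H)\le N^2$, it suffices to halve the $\delta$ of the theorem. □

So Algorithm 1 of [10] remains exponential in the combined size of input and output, whichever polynomial-size graph replaces the incidence graph and whichever miner lists its frequent subgraphs.

One might try to escape by letting the post-processing consult the database, so that a graph pattern no longer has to determine a hypergraph pattern. Suppose the translation has polynomial size, and the post-processing takes time polynomial in the size of the database and of the miner's output. Then the number of true patterns is polynomially bounded in the input size and the number of mined patterns. If the whole method is output-polynomial, the converse bound holds as well. The next theorem involves no decoder and shows that these two bounds are incompatible.

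**Theorem 7.** *Let $b$ map edge injective hypergraphs to hypergraphs such that $r(b(H))$ and $\log\mathrm{size}(b(H))$ are at most $\|H\|^{o(1)}$; for example, to graphs of polynomial size. For every integer $a\ge1$ there are edge injective $H,H'$, with $n=\|H\|+\|H'\|$ arbitrarily large, such that $c=c(H,H')$ and $c'=c(b(H),b(H'))$ violate one of the inequalities*
$$c'\le2^{\log^a(n+c)},\qquad c\le2^{\log^a(n+c')}.\tag{3}$$

*Proof.* Put $\alpha=\kappa(a+1)+1$ and $d=4a^2(\alpha+1)$, and let $k$ be large and even. Suppose that (3) holds for all $H,H'\in\mathcal K_{k,d}$. On this class $k\le n\le k^{O(1)}$. So the hypergraphs $G_x=b(H_x)$ have rank $k^{o(1)}$ and size at most some $s=2^{k^{o(1)}}$.

For $H=H'$, the first inequality gives $c(G_x)\le2^{(k+1)^a}<2^p$, where $p=k^{a+1}$. Apply Lemma 4 with $v=d+\lceil\log4w\rceil=k^{o(1)}$. Its hypothesis holds because $\theta\le2^{-v}$. Since $d$ is constant, $u=k^{o(1)}$, and we obtain a family $\mathcal R$ with $|\mathcal R|\le2^{k^\alpha}$.

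Every planted pair has $c(H_x,H_y)\ge2^h-1$. Put $M=2^{k^{1/(2a)}}$. The second inequality gives
$$c(G_x,G_y)\ge2^{(h-1)^{1/a}}-n\ge s^2M .$$
For each pattern in $\mathcal C(G_x,G_y)$, fix a copy in $G_x$, a copy in $G_y$, and one hyperedge of each copy. At least $M$ patterns receive the same pair $(E,E')$ of hyperedges. These patterns embed into both $R(G_x,E,G_y)$ and $R(G_y,E',G_x)$. By Lemma 4 and averaging, there are therefore fixed $R,R'\in\mathcal R$ with $c(R,R')\ge M$ and
$$\Pr[R\preccurlyeq G_x\text{ and }R'\preccurlyeq G_y]\ge2^{-2k^\alpha-1}.$$

We finish with a rectangle argument, as in communication complexity [13]. One of the two events concerns only $x$ and the other only $y$. So for *independent* uniform $x$ and $y$, both occur with probability at least $2^{-4k^\alpha-2}$. Whenever they do, $c(G_x,G_y)\ge M$.

Let $j=\lceil k^{1/(4a^2)}\rceil$. Independent $x$ and $y$ agree on $[J]^d$ for some $J\in[I]^j$ with probability at most
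$$2^{k-\binom jd}=2^{-\Omega(k^{\alpha+1})},$$
which is smaller. So some pair has $c(G_x,G_y)\ge M$ and no such $J$. By Proposition 1, the common patterns of this $H_x$ and $H_y$ have fewer than $j$ hyperedges, and $c(H_x,H_y)\le k^j$. But
$$\log^a(n+k^j)=k^{1/(4a)+o(1)}<\log M,$$
contradicting the first inequality in (3). □

### 5.2 A Global Reduction

The negative results depend on each transaction being translated without knowledge of the others. We now show that this hypothesis cannot be dropped. Theorem 2 of [10] uses one graph to pose a hard problem and a second graph to keep the output small. Combined with the forbidden pairs construction of Gabow, Maheshwari, and Osterweil [8], this idea lets two graphs list any set defined by an NP condition.

**Proposition 8.** *Let $\varphi$ be a CNF formula, and let $Y\subseteq\{0,1\}^m$, $m\ge1$, be the set of assignments to its first $m$ variables that extend to satisfying assignments. One can construct in polynomial time labeled bipartite graphs $G_1,G_2$ and a polynomially bounded integer $\ell$ such that $\mathcal C(G_1,G_2)$ consists of at most $\ell^2(4|Y|+2)$ paths. Those with $\ell$ vertices correspond bijectively to the elements of $Y$, which can be read from their labels.*

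*Proof.* We may assume that no clause is empty. Let $\xi_1,\dots,\xi_m$ be the first $m$ variables. Form the following sequence of *slots*, each a set of literals: the *variable slot* $\{\xi_1,\neg\xi_1\}$, then all clauses, then $\{\xi_2,\neg\xi_2\}$, then all clauses again, and so on for all $m$ variables. An *option* is a literal in a particular slot. A *conflict* is a pair of complementary options in different slots. Number the conflicts $1,\dots,q$.

Place a *junction* vertex before each slot and one after the last slot. For each option, join the two junctions of its slot by a path with $2q+3$ inner vertices. The *level* of a vertex is its distance from the first junction in this graph, and $\ell$ is the number of levels. Label every vertex by its level, with two exceptions:

- For $1\le j\le q$, inner vertex number $2j+2$ of each option is its *$j$-th port* and is labeled $*$.
- In the $i$-th variable slot, the second inner vertices of the options $\xi_i$ and $\neg\xi_i$ are labeled $(i,1)$ and $(i,0)$, respectively.

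To obtain $G_1$, identify, for every $j$, the $j$-th ports of the two options of conflict $j$. All ports have even level, so $G_1$ is bipartite.

For $z\in\{0,1\}^m$, let $W_z$ be the path with one vertex per level, labeled in the same way, with label $(i,z_i)$ in the $i$-th variable slot. Obtain $G_2$ from such a path by replacing each of these $m$ vertices with two copies labeled $(i,0)$ and $(i,1)$. This graph is bipartite and contains every $W_z$.

A connected subgraph of $G_2$ that contains both $(i,0)$ and $(i,1)$ has a vertex adjacent to both. $G_1$ has no such vertex. Hence every common pattern is a subpath of some $W_z$.

Consider an embedding of such a subpath into $G_1$. In a slot that the subpath traverses from junction to junction, its image follows a single option. Indeed, the only branching inside a slot occurs at ports. There the next label forces the image to stay in the slot, and only one option of the slot passes through the port. The options followed in different slots do not conflict, because the embedding is injective. So if the subpath traverses a whole block of clauses, the chosen literals extend to a satisfying assignment.

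In particular, $W_z\preccurlyeq G_1$ implies $z\in Y$. Conversely, for $z\in Y$, take a satisfying extension of $z$ and choose a true literal in every slot. This embeds $W_z$ into $G_1$.

Finally, a subpath is determined by its first level, its last level, and the bits $z_i$ it carries. Fix the two levels. If at most one bit is carried, there are at most two choices. Otherwise the subpath traverses a whole block of clauses, and all but at most two of the variable slots whose bits it carries. If it embeds into $G_1$, the bits of the traversed slots agree with an element of $Y$. This leaves at most $4|Y|$ choices. □

To apply the proposition, we need an NP condition that selects few representatives from each isomorphism class. For general hypergraphs we obtain one by hashing orbits, in the spirit of Goldwasser and Sipser [9].

**Theorem 9.** *There is a randomized polynomial-time algorithm that transforms an instance $(\mathcal D,t)$ of frequent subhypergraph mining, of bit length $n\ge2$ and with $F$ frequent patterns, into two labeled bipartite graphs $G_1,G_2$. With probability at least $1-2^{-n}$,*
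$$c(G_1,G_2)\le n^{O(1)}(F+1),$$
*and the common paths of a known length spell out exactly the frequent patterns of $(\mathcal D,t)$, each $O(n^2)$ times. For edge injective databases there is a deterministic such algorithm, and each pattern occurs once.*

*Proof.* Code a candidate pattern by an $n\times n$ incidence matrix and $n$ vertex labels of $n$ bits each, with unused rows, columns and labels set to zero. Codes have $m=2n^2$ bits. The isomorphism classes are the orbits of the group $\Sigma=S_n\times S_n$, which permutes vertices and hyperedges.

Being the code of a frequent pattern is an NP condition, witnessed by $t$ embeddings. Suppose we also have an NP condition that accepts at least one and at most $O(m)$ codes of every orbit. Express the conjunction of the two conditions as a CNF formula by the Cook–Levin theorem, with the code as its first $m$ variables. The theorem then follows from Proposition 8.

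For edge injective databases, all frequent patterns are edge injective and have a canonical code computable in polynomial time. Sort the hyperedges by their label multisets, and then the vertices by their labels and incidence rows. We accept this code only.

In general, choose a random polynomial $g$ of degree less than $4m$ over $\mathrm{GF}(2^m)$, and read its values as integers in $[0,2^m)$. These values are uniform and $4m$-wise independent. Accept a code $z$ with orbit $\Omega$ if
$$g(z)\,|\Omega|<16m\,2^m .$$
This holds if and only if $g(z)\,|\Sigma|<16m\,2^m|\Sigma'|$ for some subgroup $\Sigma'$ of the stabilizer of $z$. The order of a permutation group can be computed from generators in polynomial time [7], so acceptance is an NP condition.

If $|\Omega|\le16m$, the whole orbit is accepted. Otherwise the number $A$ of accepted codes in $\Omega$ has mean $\mu\in[16m,16m+1]$. We use the following bound of Bellare and Rompel [3]. If $\tau\ge4$ is even and $A$ is a sum of $\tau$-wise independent $[0,1]$-valued variables with $\mathbb E A=\mu$, then for all $\lambda>0$,
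$$\Pr[|A-\mu|\ge\lambda]\le8\left(\frac{\tau\mu+\tau^2}{\lambda^2}\right)^{\tau/2}.$$
With $\tau=4m$ and $\lambda=\mu$, we get $0<A<2\mu$ except with probability at most $8\cdot2^{-2m}$. There are at most $2^m$ orbits, so the total failure probability is at most $8\cdot2^{-m}\le2^{-n}$. □

This reduction moves the entire frequency test into the graph miner's subgraph isomorphism tests. Its purpose is to delimit Theorems 5 and 7, and we do not propose it as a practical method.

## 6 Conclusion and Further Research

The two tractable cases found in [10] turn out to be of different kinds. Node injective hypergraphs can be translated one at a time into itemsets without any overhead. Edge injective hypergraphs of unbounded rank admit no such translation of polynomial size with even quasi-polynomial overhead, whether the target is itemsets, graphs, or hypergraphs of any fixed rank. For this class, output-polynomial mining requires more than a separate preprocessing of each transaction followed by a graph miner.

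Several questions remain.

(i) Our hard instances have unbounded rank. Is there a fixed rank for which no polynomial-size encoding into graphs has polynomial overhead?

(ii) We did not optimize the exponents in Section 4, and $\delta$ is small. Must every polynomial-size encoding into graphs produce $2^{\|H\|^{1-o(1)}}$ patterns on some hypergraphs with $2^{\|H\|^{o(1)}}$ patterns? This would make the incidence graph essentially optimal in the worst case.

(iii) Lemma 2 concerns patterns formed by sets of hyperedges. Do Theorems 5 and 7 also hold when the target miner lists frequent *induced* subgraphs?

(iv) Can the reduction of Theorem 9 be made deterministic for all hypergraphs?
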